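# The Cost of Conservative Smoothness Bounds in Safe Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe zeroth-order methods certify each sample by means of known bounds on the Lipschitz and smoothness constants of the constraints. We ask how many samples a loose bound must cost. Consider a normalized convex problem in $\mathbb R^d$ whose true Lipschitz constant is bounded. Let $M$ be the known smoothness bound, $M_*$ the unknown true constant, $\varepsilon$ the accuracy and $N=\sqrt{M_*/\varepsilon}$. For any number of constraints, we give a deterministic method that uses
$$N^{o(1)}\big(dN+\sqrt M\,\min\{N,1/\varepsilon\}^{1/6}\big)$$
samples, all of them feasible. When the dimension is high and the Lipschitz bound is loose as well, the second term is necessary, even for randomized methods that observe gradients. For bounded $M_*$, a loose bound therefore costs $\sqrt M\,\varepsilon^{-1/12-o(1)}$ additional samples, and the exponent $1/12$ is optimal.

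## I. Introduction

When a controller or a machine is tuned by experiment, the constraints are known only through measurements, and no experiment may violate them. Feasibility must then be certified before each sample is taken. This requires prior knowledge, usually bounds on how fast the constraints and their gradients vary. Since an underestimate voids the guarantee, these bounds tend to be generous.

In classical optimization a generous bound is harmless, because backtracking finds the true constant. Accelerated methods for function constraints adapt to it [7], [8], and line search can keep all accepted iterates feasible [9]. These methods, however, may evaluate the constraints at infeasible points.

Methods with feasible samples include SafeOpt [4], log-barrier descent [5] and a primal-dual method [6], which are designed for noisy measurements. For exact measurements, Guo, Jiang, Kamgarpour and Ferrari-Trecate [1] proposed SZO-QQ and later extended it to non-convex problems [2]. Like the moving balls method [3], it optimizes over local feasible sets built from quadratic upper bounds. The analysis in [1] distinguishes the bound used by the algorithm from the smallest valid one, and Remark 4 there warns that a large gap slows convergence. Example 1 below shows that the slowdown can be proportional to $M$. Even an accelerated method, if tuned with $M$, would have a guarantee of order $d\sqrt{M/\varepsilon}$ samples. To our knowledge, it has not been asked how much of this loss is unavoidable.

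*Contributions:* We answer this question up to a factor $N^{o(1)}$. Our results are:

1. an accelerated level method for which the distances between consecutive evaluation points, raised to the power $2/3$, sum to $N^{o(1)}$ (Theorems 1 and 2);
2. a safe zeroth-order implementation that needs no knowledge of $M_*$, and in which $M$ enters only through an additive term independent of the dimension and of the number of constraints (Theorem 3);
3. a lower bound that matches this term, already for one constraint (Theorem 4).

Several ingredients are borrowed. The certificate is a one-dimensional version of that in [1]. The basic iteration is of accelerated bundle-level type [10], [11], with linearized constraints as in [7], and feasibility is restored radially as in [12]. Placing one method inside an accelerated one goes back at least to [13], and the exponent $2/3$ also governs ball-oracle acceleration [14]. The movement of bundle methods has recently been used to derive oracle rates, without safety requirements [15]. Our hard instance uses a chain of hidden random directions in the tradition of [16].

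*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $e_j$ for the coordinate vectors and $x^{(j)}$ for the coordinates of $x$. The letter $C$ and the symbol $O(\cdot)$ refer to universal constants.

## II. Problem Formulation

We consider
$$\min_{x\in\Omega}\ c^\top x,\qquad \Omega=\{x\in\mathbb R^d: f_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$
where $c$ is a known unit vector. An unknown objective can be moved into the constraints as in [1]. A *sample* at $x$ returns the exact values $f_1(x),\dots,f_m(x)$. A point is *$\varepsilon$-optimal* if it is feasible and its objective is within $\varepsilon$ of the minimum.

**Assumption 1.** Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$ and has an $M$-Lipschitz gradient. The numbers $L$ and $M\ge1$ are known.

**Assumption 2.** We have $f_i(0)\le-1$ for all $i$, and $\Omega\subseteq\mathcal B$.

**Remark 1.** Assumption 2 is a normalization. Suppose that $f_i(x_0)\le-\delta$ for all $i$ and that $\Omega$ lies within distance $R$ of $x_0$. Rescaling then replaces $L$ and $M$ by $LR/\delta$ and $MR^2/\delta$.

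Let $L_*$ and $M_*$ be the smallest numbers, not less than $1$, for which Assumption 1 holds. The algorithm does not know them. We write $a\lesssim b$ for $a\le CL_*^{C}b$. For $\varepsilon\in(0,1/32]$, we put
$$N=\sqrt{M_*/\varepsilon}.$$

The *slack* $\sigma(x)=\min\{1,-f_1(x),\dots,-f_m(x)\}$ is concave and $L_*$-Lipschitz, and $\sigma(0)=1$. Hence
$$\sigma(sx)\ge 1-s+s\,\sigma(x),\qquad s\in[0,1].\tag{2}$$

Our examples use the one-sided Huber function
$$\phi_{\kappa,\lambda}(u)=\max_{0\le s\le\lambda}\Big(su-\frac{s^2}{2\kappa}\Big).$$
It is convex, non-decreasing, $\lambda$-Lipschitz and $\kappa$-smooth. It vanishes for $u\le0$, and it is at least $\min\{\kappa u^2/2,\lambda u/2\}$ for $u\ge0$. We also use
$$W(x)=\phi_{16,8}\big(\|x\|-\tfrac12\big),\qquad Y(x)=x^{(d)}+\tfrac14 .$$
The function $W$ is a Moreau envelope of $8\operatorname{dist}(\cdot,\frac12\mathcal B)$, so it is convex, $8$-Lipschitz and $16$-smooth. Outside $\mathcal B$ it equals $8\|x\|-6$.

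**Example 1.** Let $d=2$, $m=1$, $c=e_2$ and $f_1=4(W-Y-8\varepsilon x^{(1)})$. Then $32\le L_*\le37$ and $M_*=64$. The point with $x^{(1)}=1/3$ and $Y=-8\varepsilon/3$ is feasible, so no point with $x^{(1)}\le1/6$ is $\varepsilon$-optimal.

Start SZO-QQ at $0$. While $x^{(1)}\le 1/6$, its samples lie in $\frac12\mathcal B$, where $f_1$ is affine. Its step $s$ therefore minimizes $c^\top s+\mu\|s\|^2$ subject to $f_1(x)+\nabla f_1(x)^\top s+2M\|s\|^2\le0$. With multiplier $\lambda\ge0$,
$$s^{(1)}=\frac{32\varepsilon\lambda}{2\mu+4M\lambda}\in\Big[0,\frac{8\varepsilon}{M}\Big].$$
Thus SZO-QQ needs at least $M/(48\varepsilon)$ iterations. The method below needs $\sqrt M\,\varepsilon^{-1/12-o(1)}$ samples.

## III. A Nested Zeroth-Order Algorithm

We separate two tasks. A motion routine uses $L$ and $M$ to reach prescribed locations safely, at two samples per step. An optimization routine chooses these locations, and gradients are estimated only there.

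### A. Safe motion between two locations

Fix $0<\eta\le\tau\le1/4$. For $\sigma(a)\ge\tau$, the routine $\mathrm{Walk}(a,a')$ moves from $a$ towards $a'$ in the unit direction $e$. If $a=a'$, it returns $a'$. Otherwise it starts at $q=a$ and repeats the following.

1. Put $\nu=\min\{\sigma(q)/L,\ \frac12\sqrt{\sigma(q)/M}\}$ and $g_i=(f_i(q+\nu e)-f_i(q))/\nu$.
2. Sample $q'=q+he$, where $h\in[0,\|a'-q\|]$ is the largest number satisfying
$$f_i(q)+g_ih+Mh^2/2\le0\quad\text{for all } i.\tag{3}$$
3. If $\sigma(q')<\tau$, bisect $[q,q']$, keeping one endpoint with $\sigma\ge\tau$ and one with $\sigma<\tau$. Return the former once its slack is at most $\tau+\eta$.
4. Otherwise, return $a'$ if $q'=a'$, and continue from $q=q'$ if not.

**Lemma 1.** All samples of Walk are feasible. Its output $p\in[a,a']$ satisfies $\sigma(p)\ge\tau$, and either $p=a'$ or $\sigma(p)\le\tau+\eta$. If $\sigma(a')\ge\tau$, then $p=a'$. The number of samples is
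$$O\big(\|p-a\|\sqrt{M/\sigma(a)}+\log(L_*/\eta)\big).$$

**Proof.** The point $q+\nu e$ is feasible because $\nu\le\sigma(q)/L$. Convexity and smoothness give $0\le g_i-\nabla f_i(q)^\top e\le M\nu/2$. Hence (3) makes $q'$ feasible, and the segment $[q,q']$ with it. The claims about $p$ follow from the stopping rules and the concavity of $\sigma$. The bisection takes $O(\log(L_*/\eta))$ samples.

Call a step *short* if $q'\ne a'$ and $h<\frac12\sqrt{\sigma(q)/M}$. In a short step, (3) is tight for some $i$, so
$$\sigma(q')\le Mh(h+\nu)/2\le\sigma(q)/4.$$
By concavity, $\sigma$ keeps decreasing from then on. There are therefore at most $1+\log_4(1/\tau)$ short steps.

Let $D=\|p-a\|$, and consider a step that is neither short nor last. If it starts at distance $r$ from $p$, then $\sigma(q)\ge\sigma(a)r/D$. The step thus reduces $\sqrt r$ by at least $h/(2\sqrt r)\ge\frac14\sqrt{\sigma(a)/(MD)}$. There are at most $4D\sqrt{M/\sigma(a)}$ such steps. ∎

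Let $K=\{x:\sigma(x)\ge\tau\}$. The routine $\mathrm{Probe}(y)$ finds a point of $K$ on the segment $[0,y]$. It remembers its previous argument $y^-$ and its previous output $sy^-$, where $s=1$ if the two coincide. Initially $y^-=0$ and $s=1$. With $h=\|y-y^-\|$, it proceeds as follows.

1. For $\alpha=\min\{1,2^k(h+\eta)\}$, $k=0,1,\dots$, run $\mathrm{Walk}((1-\alpha)sy^-,(1-\alpha)sy)$, until one of these walks reaches its destination.
2. Return $\mathrm{Walk}((1-\alpha)sy,\,y)$.

The routine thus retreats from the boundary, travels where the local feasible sets are larger, and approaches the boundary again.

**Lemma 2.** All samples of Probe are feasible. Its output $p$ lies in $K\cap[0,y]$, and either $p=y$ or $\sigma(p)\le\tau+\eta$. The number of samples is
$$\lesssim\sqrt M\,\tau^{-1/6}(h+\eta)^{2/3}+\log(1/\eta).$$

**Proof.** By (2), each walk in step 1 starts with slack at least $\max\{\alpha,\tau+\alpha/2\}$. It reaches its destination if $\alpha\ge2L_*h$ or $\alpha=1$. So there are $O(1+\log L_*)$ attempts, and the last has $\alpha\le4L_*h+\eta$. Each attempt with $\alpha<1$ has length at most $h\le\alpha$. Lemma 1 now gives the claims on feasibility and on $p$.

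Write $p=s'y$, and let $D$ be the distance walked in step 2. Since $\|p\|\le1$, (2) shows that this walk starts with slack at least $\max\{D,\tau\}$. If $s'\le s$, then $D\le\alpha$. If $s'>s$, then $s<1$, so $\sigma(sy^-)\le\tau+\eta$ and
$$\tau+\eta+L_*h\ge\sigma(sy)\ge\tau+\tfrac12(1-s/s').$$
In that case $D\le(1-s/s')+\alpha$. In both cases $D\le6L_*h+3\eta$.

Every walk therefore has a length $D'\lesssim h+\eta$ and an initial slack of at least $\max\{D',\tau\}$. The count follows from Lemma 1 and $D'/\sqrt{\max\{D',\tau\}}\le D'^{2/3}\tau^{-1/6}$. ∎

The next lemma bounds the distance between a destination and the point at which a radial walk stops.

**Lemma 3.** Let $p=sy\in\Omega$ with $0\le s<1$, and let $0\le\kappa\le1/2$. If $\psi$ is convex, $\psi(0)\le-1$ and $\psi(p)\ge-\kappa$, then $\|y-p\|\le2(\psi(y)+\kappa)$.

**Proof.** Convexity gives $-\kappa\le-(1-s)+s\psi(y)$, that is, $(1-s)(1-\kappa)\le s(\psi(y)+\kappa)$. In particular $s>0$. Now use $\|y-p\|=\|p\|(1-s)/s$ and $\|p\|\le1$. ∎

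### B. The algorithm

The algorithm runs in phases. A phase has an incumbent $X\in\Omega$, a level $\zeta$ and a depth $J\ge2$. Its parameters are
$$n=2^J,\quad Q=n^J,\quad t=\max\Big\{\frac1Q,\frac{\varepsilon}{64}\Big\},\quad \tau=\frac t2,\quad\eta=\frac1{4Q^3}.\tag{4}$$
It resets Probe and maintains a set $Z$, initially $\{v\in\mathcal B:c^\top v\le\zeta\}$. The symbol $z$ always denotes the minimum-norm point of the current $Z$, which is found by a convex quadratic program. If $Z$ becomes empty, the phase is *aborted*.

The recursive routine $\mathrm{Nest}_j(w,\theta)$ takes $w\in K$ and $\theta\in(0,\frac12]$, and returns a point of $K$.

**Base call $\mathrm{Nest}_0(w,\theta)$.**

1. Put $y=(1-\theta)w+\theta(1-t)z$ and $p=\mathrm{Probe}(y)$.
2. Estimate each $\nabla f_i(p)$ by coordinate forward differences $\nabla^\nu f_i(p)$ with step $\nu=\min\{\tau/L,\ \eta/(\sqrt dM)\}$.
3. Intersect $Z$ with $\{v:f_i(p)+\nabla^\nu f_i(p)^\top(v-p)\le\eta\text{ for all }i\}$, and update $z$.
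4. Put $y'=(1-\theta)w+\theta(1-t)z$ and return $x=\mathrm{Probe}(y')$.

**Recursive call $\mathrm{Nest}_j(w,\theta)$, $j\ge1$.** Put $x^0=w$. For $k=1,\dots,n$, with $\vartheta_k=2/(k+1)$, compute
$$w^k=\frac{(1-\vartheta_k)x^{k-1}+\vartheta_k(1-\theta)w}{1-\theta\vartheta_k},\qquad x^k=\mathrm{Nest}_{j-1}(w^k,\theta\vartheta_k).$$
Return $\sum_k\omega_kx^k$, where
$$\omega_k=\frac{k(k+1)(n+1-k)}{S},\qquad S=\frac{n(n+1)(n+2)(n+3)}{12}.$$

Both $w^k$ and the output are convex combinations of points of $K$. For every $v$ we have
$$(1-\theta\vartheta_k)w^k+\theta\vartheta_kv=(1-\vartheta_k)x^{k-1}+\vartheta_k\big((1-\theta)w+\theta v\big).\tag{5}$$

**Algorithm 1** (Safe nested level method). *Input:* $c,L,M,\varepsilon$.

1. Put $X=0$, $\underline f=-1$ and $J=2$.
2. Put $g=c^\top X-\underline f$. If $g\le\varepsilon$, return $X$.
3. Start a phase with $\zeta=\underline f+g/2$, and compute $\bar x=\mathrm{Nest}_J((1-t)X,\frac12)$.
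4. If the phase is aborted, put $\underline f=\zeta$ and go to line 2.
5. Put $u=\bar x/(1-t)$. Compute $\tilde x=\mathrm{Walk}(0,u)$, using $\tau=\eta=\varepsilon/128$ for this walk.
6. Let $X'$ be whichever of $\bar x$ and $\tilde x$ has the smaller objective. If $c^\top X'\le c^\top X-g/8$, put $X=X'$. Otherwise, increase $J$ by one. Go to line 2.

The finite-difference samples are feasible because $\nu\le\sigma(p)/L$. By Lemmas 1 and 2, all samples of Algorithm 1 are therefore feasible, whatever the value of $J$.

Let $\ell_{i,p}(v)=f_i(p)+\nabla f_i(p)^\top(v-p)$. The gradient estimate has error at most $\sqrt dM\nu/2\le\eta/2$ [1, Lemma 1]. The estimated linearization thus differs from $\ell_{i,p}$ by at most $\eta$ on $\mathcal B$. After each update of $Z$, it follows that
$$\{v\in\Omega:c^\top v\le\zeta\}\subseteq Z,\qquad \ell_{i,p}(z)\le2\eta\quad\text{for all }i.\tag{6}$$
In particular, $\underline f$ is always a lower bound on the minimum.

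## IV. Convergence and Complexity Analysis

### A. Progress in one phase

**Theorem 1.** Let $\Delta_J=320M_*L_*^4\,24^J/Q^2$. In a phase that is not aborted,
$$c^\top u\le\tfrac12(c^\top X+\zeta)+\Delta_J .$$
If $t=1/Q$, then also $f_i(u)\le\Delta_J$ for all $i$.

The proof is in Appendices A–C. The second claim concerns the final rescaling. All gradients are estimated at slack at least $t/2$, where motion is cheap. Yet $u$ violates the constraints only by $t^2$, up to the factor $320M_*L_*^424^J$. Accelerated methods generally accumulate oracle errors [17], which here would multiply $t^2$ by the number $Q$ of gradient estimates. The weights $\omega_k$ and the anchor $(1-t)X$ prevent this, for each constraint separately.

### B. Sample complexity

By Lemma 2, the cost of motion depends on the distances between consecutive arguments of Probe. The nesting keeps most of these distances small.

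**Theorem 2.** In every phase, aborted or not, the distances $h_1,h_2,\dots$ between consecutive arguments of Probe satisfy
$$\sum_k h_k^{2/3}\lesssim\big(9(J+1)\big)^J .$$

The proof is in Appendix D. Since $Q=2^{J^2}$, the right-hand side is $Q^{o(1)}$. For comparison, $Q$ equal steps along a path of length one give $Q^{1/3}$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 samples only feasible points and returns an $\varepsilon$-optimal point. The number of samples is
$$\lesssim e^{C\sqrt{\log N}\,\log\log N}\Big(dN+\sqrt M\,\min\{N,1/\varepsilon\}^{1/6}\Big).\tag{7}$$

**Proof.** Feasibility of the samples and validity of $\underline f$ were shown in Section III. It remains to count the samples.

Consider a completed phase with $\Delta_J\le\varepsilon/32$. If $t=\varepsilon/64$, then $\|\bar x-u\|\le2t=\varepsilon/32$. If $t=1/Q$, then Theorem 1 and Lemma 3 give $\|\tilde x-u\|\le2\Delta_J+\varepsilon/32$. In both cases,
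$$c^\top X'\le c^\top X-g/4+3\Delta_J+\varepsilon/32\le c^\top X-g/8 .$$
Hence $J$ never exceeds the first $J_*\ge2$ with $\Delta_{J_*}\le\varepsilon/32$. By the minimality of $J_*$,
$$J_*=O\big(\sqrt{\log(L_*N)}\big),\qquad Q\le L_*^2N\,2^{O(J_*)}.$$
Each phase either increases $J$ or multiplies $g$ by at most $7/8$. So there are $O(J_*+\log(1/\varepsilon))$ phases.

A phase contains at most $Q$ gradient estimates, $2Q$ probes and one further walk. Its first probe has $h\le1$, and $2Q\eta^{2/3}\le1$. By Lemmas 1 and 2 and Theorem 2, the phase uses
$$\lesssim Q(d+\log Q)+\sqrt M\,t^{-1/6}\big(9(J+1)\big)^J+\log(1/\varepsilon)$$
samples. Since $1/t=\min\{Q,64/\varepsilon\}$ and $1/\varepsilon\le N^2$, this gives (7). The factor $e^{O(J_*\log J_*)}$ has the stated form if $L_*\le N$, and it is polynomial in $L_*$ otherwise. ∎

**Remark 2.** The bound (7) involves neither $m$ nor $L$. Its second term is at most its first whenever $M\le d^2N^{5/3}$, so an overestimate of this size leaves the order of the guarantee unchanged. The first term $dN$ is the order of the deterministic exact-value complexity of smooth convex minimization over a known ball in high dimension [18].

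## V. A Matching Lower Bound

We now show that the second term of (7) is necessary. A method must be safe on every problem compatible with $L$ and $M$, but we count its samples only on problems with small true constants.

**Theorem 4.** There are universal constants $c_0,C>0$ with the following property. Let $H\ge128$, $\varepsilon\le2^{-11}$ and $P=\min\{\sqrt{H/\varepsilon},1/\varepsilon\}$. Suppose that
$$M\ge2H,\qquad L\ge\max\{88,\sqrt M\},\qquad d\ge CP^2\log(MP).$$
Consider a randomized algorithm whose samples return values and gradients. Assume that, on every problem with $m=1$ satisfying Assumptions 1 and 2:

- all its samples are feasible with probability at least $0.9$;
- if $L_*\le44$ and $M_*\le H$, one of its first $T$ samples is $\varepsilon$-optimal with probability at least $0.9$.

Then $T\ge c_0\sqrt M\,P^{1/6}$.

An output can be counted as one more sample. The proof is in Appendix E, and we outline it here.

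*Sketch of the proof.* The hard instance hides $n\asymp P^{2/3}$ orthogonal directions. Each is revealed only after the algorithm has advanced along the previous one by more than $Y+2\gamma$. Here $\gamma\asymp n^{-3/2}$, and the slack is at most $4Y$. The bounds $L$ and $M$ allow a steep rise of the constraint to be hidden anywhere along this advance. Excluding it takes order $\sqrt{M\gamma}$ samples per direction. The total is $n\sqrt{M\gamma}\asymp\sqrt M P^{1/6}$.

**Remark 3.** Put $N=\sqrt{H/\varepsilon}$. Theorems 3 and 4 determine the minimax number of samples, up to $N^{o(1)}$, whenever the hypotheses of Theorem 4 hold and $dN\le\sqrt MP^{1/6}$. Such dimensions exist for all large $M$. The coefficient of $\sqrt M$ is $(H/\varepsilon)^{1/12}$ for $H\le1/\varepsilon$, and $\varepsilon^{-1/6}$ for larger $H$. Some condition on $L$ is needed, because Lipschitz balls certify feasibility without using $M$.

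## VI. Conclusions

A conservative smoothness bound need not increase the number of gradient estimates. It increases only the cost of moving safely between them, and we have determined this cost in high dimension up to a subpolynomial factor. The results concern exact samples and worst-case counts. We have not optimized the dependence on $L_*$ or tested the method numerically. It remains open whether the factor $N^{o(1)}$ can be removed and whether Theorem 4 holds in smaller dimension.

## Appendix

### A. Statement and proof of Lemma 4

Number the base calls of a phase $b=1,\dots,Q$. Attach the index $b$ to their variables, with $z_b$ the updated point and $z_0$ the initial one. Put
$$E_b=\|z_b\|^2-\|z_{b-1}\|^2+1/Q,\qquad r_b=\theta_b\sqrt{E_b}.$$
The points $z_b$ have minimum norm in nested convex subsets of $\mathcal B$. For $b<b'$, this gives
$$\|z_{b'}-z_b\|^2\le\|z_{b'}\|^2-\|z_b\|^2\le E_{b+1}+\dots+E_{b'},\qquad \sum_bE_b\le2.\tag{8}$$
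Since $1/(2Q)\le\theta_b\le1/2$ and $1/Q\le E_b\le2$, we also have $\eta\le r_b^2\le r_b$.

**Lemma 4.** In every completed base call,
$$\|y'-y\|\le r,\qquad\|y'-p\|\le5L_*r,\qquad\|x-y'\|\le\min\{12L_*^2r,\ 27M_*L_*^2r^2\}.$$

**Proof.** The first bound follows from (8). By (6) and $\ell_{i,p}(0)\le-1$, the updated point satisfies $\ell_{i,p}((1-t)z)\le2\eta-t\le-\tau$. Also $\ell_{i,p}(w)\le f_i(w)\le-\tau$. Hence $\ell_{i,p}(y')\le-\tau$ for all $i$.

If $p\ne y$, some $i$ has $f_i(p)\ge-\tau-\eta$. Lemma 3 with $\psi=\ell_{i,p}$ then gives $\|y-p\|\le2(L_*r+\eta)\le4L_*r$. This proves the second bound.

Lipschitz continuity and smoothness now give, for all $i$,
$$f_i(y')\le-\tau+\min\{5L_*^2r,\ \tfrac{25}2M_*L_*^2r^2\}.$$
If $x\neq y'$, apply Lemma 3 with $\psi=f_i$, for an index with $f_i(x)\ge-\tau-\eta$. This proves the third bound. ∎

### B. Statement and proof of Lemma 5

Define a second probability vector by
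$$\pi_k=\frac{2k}{S}\sum_{k'=k}^n(n+1-k')=\frac{k(n+1-k)(n+2-k)}{S}.$$
It satisfies $\sum_k\omega_k^2/\pi_k\le S^{-1}\sum_kk(k+1)(k+2)=3$.

Inside a call of depth $j$, each base call $b$ corresponds to a tuple $(k_1,\dots,k_j)$ of loop indices. Let $\omega_b$ and $\pi_b$ be the products of the corresponding weights. The output of the call is $\sum_b\omega_bx_b$, and
$$\sum_b\omega_b^2/\pi_b\le3^j.\tag{9}$$

**Lemma 5.** Let $f$ be convex and $\Lambda\ge0$. Suppose that each base call has an affine function $\ell_b\le f$ and a number $F_b$ with
$$f(x_b)\le F_b\le\ell_b(y_b')+\Lambda r_b^2.$$
Then every completed call $\mathrm{Nest}_j(w,\theta)$ satisfies, with sums over its base calls,
$$\sum_b\omega_bF_b\le\sum_b\pi_b\,\ell_b\big((1-\theta)w+\theta(1-t)z_b\big)+\Lambda\theta^2\Big(\frac{24}{n^2}\Big)^j\sum_bE_b.$$

**Proof.** For $j=0$ this is the hypothesis. Let $j\ge1$ and $\kappa=\Lambda\theta^2(24/n^2)^{j-1}$. With sums and weights taken inside the $k$-th inner call, put
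$$\Phi_k=\sum_b\omega_bF_b,\qquad U_k=\sum_b\pi_b\ell_b\big((1-\theta)w+\theta(1-t)z_b\big),\qquad E^k=\sum_bE_b.$$
For $k\ge2$, Jensen's inequality gives $\ell_b(x^{k-1})\le f(x^{k-1})\le\Phi_{k-1}$. By induction and (5),
$$\Phi_k\le(1-\vartheta_k)\Phi_{k-1}+\vartheta_kU_k+\kappa\vartheta_k^2E^k,$$
where the first term is absent for $k=1$. Multiplying by $k(k+1)$ and telescoping gives
$$k(k+1)\Phi_k\le\sum_{k'\le k}2k'U_{k'}+4\kappa\sum_{k'\le n}E^{k'}.$$
Multiply by $(n+1-k)/S$ and sum over $k$. The weights $\omega_k$ appear on the left and $\pi_k$ on the right. The last term acquires the coefficient $2\kappa n(n+1)/S\le24\kappa/n^2$. ∎

### C. Proof of Theorem 1

Put $A=(1-t)X$ and $\Lambda=320M_*L_*^4$. For the call $\mathrm{Nest}_J(A,\frac12)$, the last term in Lemma 5 is at most $\Delta_J/2$.

*The objective.* Take $f(v)=\ell_b(v)=c^\top v$ and $F_b=c^\top x_b$. Lemma 4 verifies the hypothesis of Lemma 5, which gives
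$$c^\top\bar x\le\tfrac12(1-t)(c^\top X+\zeta)+\Delta_J/2.$$
Dividing by $1-t$ proves the first claim.

*The constraints.* Fix $i$, and write $f=f_i$, $\ell_p=\ell_{i,p}$ and $\ell_b=\ell_{p_b}$. Put
$$F_b=\ell_b(x_b)+M_*\|x_b-p_b\|^2\ge f(x_b).$$
Lemma 4 gives $\|x_b-p_b\|\le17L_*^2r_b$ and $\ell_b(x_b)\le\ell_b(y_b')+27M_*L_*^3r_b^2$. So $F_b\le\ell_b(y'_b)+\Lambda r_b^2$, and Lemma 5 applies.

Let $I(p)=-\ell_p(0)$. For all $v$,
$$(1-t)\,\ell_p\Big(\frac v{1-t}\Big)=\ell_p(v)+tI(p).\tag{10}$$
We have $\|x_b/(1-t)-p_b\|\le\|x_b-p_b\|+t/(1-t)$. Jensen's inequality, smoothness and (10) therefore give
$$(1-t)f(u)\le\sum_b\omega_b\big(F_b+tI(p_b)\big)+2M_*t^2.\tag{11}$$

Next we control $\delta_b=I(p_b)-I(A)$. For $p,q\in\mathcal B$,
$$I(p)-I(q)=\ell_q(p)-f(p)+(\nabla f(p)-\nabla f(q))^\top p\le\|\nabla f(p)-\nabla f(q)\|.$$
By symmetry, $|\delta_b|\le\|\nabla f(p_b)-\nabla f(A)\|$. Every convex $M_*$-smooth function satisfies [19, Theorem 2.1.5]
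$$f(A)\ge\ell_p(A)+\frac{\|\nabla f(p)-\nabla f(A)\|^2}{2M_*}.$$
Moreover, (10) gives $f(A)+tI(A)=(1-t)\ell_A(X)\le0$. Combining these facts, and using (6) and (10) for the second inequality below, we obtain
$$\ell_b(A)\le-tI(A)-\frac{\delta_b^2}{2M_*},\qquad \ell_b((1-t)z_b)\le2\eta-tI(A)-t\delta_b.$$

Insert these bounds into Lemma 5, and the result into (11). The terms $tI(A)$ cancel. With $V=(\sum_b\pi_b\delta_b^2)^{1/2}$, we get
$$(1-t)f(u)\le\frac{\Delta_J}2+\eta+2M_*t^2+t\sum_b\Big(\omega_b-\frac{\pi_b}2\Big)\delta_b-\frac{V^2}{4M_*}.$$
By Cauchy–Schwarz and (9), the last two terms add up to at most
$$\tfrac32\,3^{J/2}tV-\frac{V^2}{4M_*}\le\tfrac94\,3^JM_*t^2 .$$
For $t=1/Q$, it follows that $(1-t)f(u)\le\Delta_J/2+5\cdot3^JM_*/Q^2\le\frac{33}{64}\Delta_J$. Since $t\le1/16$, we conclude that $f(u)\le\Delta_J$. ∎

### D. Proof of Theorem 2

The *route* of a call is the list of its arguments of Probe, followed by its output. The *cost* of a route is the sum of the $2/3$-th powers of the distances between consecutive points. Since $\|\cdot\|^{2/3}$ obeys the triangle inequality, inserting points into a route cannot lower its cost.

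For a call $\mathrm{Nest}_j(w,\theta)$, let $\rho=\theta(\sum_bE_b)^{1/2}$, with the sum over its base calls. We claim that its cost is at most $T_j\rho^{2/3}$, where
$$T_0=1+(12L_*^2)^{2/3},\qquad T_j=7(J+1)T_{j-1}+10n^{1/3}.$$

For $j=0$, this follows from Lemma 4. Let $j\ge1$, $T=T_{j-1}$ and $B=T^{3/2}$. The values $\rho_k$ of the inner calls satisfy
$$\sum_k(k+1)^2\rho_k^2=4\rho^2.\tag{12}$$
Let $v^k$ be the value of $(1-\theta)w+\theta(1-t)z$ after $k$ inner calls. By (8), $\|v^k-v^0\|\le\rho$.

Since $\vartheta_1=1$, the route of every call starts at its own $v^0$. By (5), the route of the $k$-th inner call thus starts at
$$a^k=(1-\vartheta_k)x^{k-1}+\vartheta_kv^{k-1}.$$
The induction hypothesis gives $\|x^k-a^k\|\le B\rho_k$. Telescoping yields
$$k(k+1)(x^k-v^0)=\sum_{k'\le k}\big[2k'(v^{k'-1}-v^0)+k'(k'+1)(x^{k'}-a^{k'})\big].$$
By Cauchy–Schwarz and (12),
$$\|x^k-v^0\|\le\rho+2B\rho/\sqrt k.\tag{13}$$

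Using $\sum_{k\le n}1/k\le J+1$, we bound the three parts of the cost.

- *Inner routes.* By Hölder's inequality and (12), they cost at most
$$T\Big(\sum_kk^2\rho_k^2\Big)^{1/3}\Big(\sum_k\frac1k\Big)^{2/3}\le4^{1/3}(J+1)T\rho^{2/3}.$$
- *Moves between inner calls.* By (13), $\|a^{k+1}-x^k\|=\vartheta_{k+1}\|v^k-x^k\|\le4\rho(k^{-1}+Bk^{-3/2})$. These moves cost at most $4^{2/3}\big(3n^{1/3}+(J+1)T\big)\rho^{2/3}$.
- *The move from $x^n$ to the output.* By (13), its length is at most $2\rho+4B\rho$. It costs at most $(2^{2/3}+4^{2/3}T)\rho^{2/3}$.

Their sum is at most $T_j\rho^{2/3}$, which proves the claim. The outermost call has $\rho\le1$, and
$$T_J\le\big(7(J+1)\big)^J(T_0+2n^{1/3})\lesssim\big(9(J+1)\big)^J.$$

If the phase is aborted, complete it formally. Let the interrupted base call and all later ones leave $z$ unchanged and return $x=y'=y$. The argument uses only the recursion, (8) and the bound for $j=0$, and all three remain valid. The actual arguments of Probe form an initial part of the completed route. ∎

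### E. Proof of Theorem 4

We may assume $T\le\sqrt MP^{1/6}$, and we consider only the first $T$ samples of each run. Let $c=e_d$ and
$$n=\lfloor(P/168)^{2/3}\rfloor\ge2,\qquad\gamma=\frac1{24n^{3/2}}\ge\frac7P=7\max\{\sqrt{\varepsilon/H},\varepsilon\}.$$

*The instance.* Let $v_1,\dots,v_n$ be a uniformly random orthonormal family orthogonal to $e_d$, and let $\xi_k=v_k^\top x$. Define the affine functions
$$u_0=6n\gamma-\xi_1-Y,\qquad u_k=\xi_k-\xi_{k+1}-4\gamma-Y\quad(1\le k<n),$$
and the constraints
$$f^{[k]}=4\Big(W-Y+\frac1n\sum_{j=0}^{k-1}\phi_{H/24,\,1}(u_j)\Big),\qquad f=f^{[n]}.$$
Each $f^{[k]}$ is convex, equals $-1$ at the origin and is positive outside $\mathcal B$. Its Lipschitz constant is at most $4(9+\sqrt3)\le44$, and its smoothness constant is at most $64+H/2\le H$.

Feasible points have $Y\ge0$. The point $6n\gamma\sum_kv_k-e_d/4$ has norm less than $1/2$, is feasible for $f$ and has $Y=0$. Hence the optimality gap equals $Y$.

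Suppose that $Y\le\varepsilon$ and $\xi_n\le\gamma$. Then
$$\sum_ju_j=6n\gamma-\xi_n-4(n-1)\gamma-nY\ge n\gamma.$$
By Jensen's inequality, the average of the Huber terms is at least $\min\{H\gamma^2/48,\gamma/2\}>\varepsilon$, so the point is infeasible. Therefore
$$\text{every }\varepsilon\text{-optimal point has }\xi_n>\gamma.\tag{14}$$

*The perturbed instances.* For $1\le k<n$ and $\beta\in(\frac12,1)$, let
$$f^{k,\beta}=f+4\phi_{M/16,\,L/12}\big(\xi_k-\beta(Y+2\gamma)\big).$$
Its constants are at most $44+L/2\le L$ and $H+M/2\le M$, and it satisfies Assumption 2. Where $Y\ge0$, put $R_k=\xi_k/(Y+2\gamma)$.

At a point feasible for $f^{k,\beta}$, the added Huber function is at most $Y$. Its argument is then at most $\max\{\sqrt{32Y/M},\,24Y/L\}$. Using $Y+2\gamma\ge2\sqrt{2\gamma Y}$, $L\ge\sqrt M$ and $\gamma\le1/24$, we obtain
$$f^{k,\beta}(x)\le0\ \Longrightarrow\ R_k(x)\le\beta+\chi,\qquad\chi=5/\sqrt{M\gamma}.\tag{15}$$

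*The directions are found in order.* Use the same random seed in all runs. For $1\le k<n$, the run on $f^{[k]}$ depends only on the seed and on $v_1,\dots,v_k$. Given these, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. For a fixed $x\in\mathcal B$, the spherical cap bound [20, Lemma 2.2] gives
$$\Pr(|v_j^\top x|>\gamma)\le2e^{-(d-n)\gamma^2/2}.$$
Take a union bound over at most $n^2T$ cases. By the assumption on $d$, the following holds with probability at least $0.9$: for all $k<n$, every sample in $\mathcal B$ of the run on $f^{[k]}$ has $|\xi_j|\le\gamma$ for all $j>k$.

Let $\mathcal E$ be the event that this holds, that the run on $f$ is feasible, and that this run contains an $\varepsilon$-optimal sample. Then $\Pr(\mathcal E)\ge0.7$.

On $\mathcal E$, let $t_k$ be the index of the first sample of the run on $f$ with $R_k>1$, or $\infty$ if there is none. At a sample before $t_k$ that is common to the runs on $f$ and $f^{[k]}$, all of $u_k,\dots,u_{n-1}$ are negative. The two runs thus receive the same answer. By induction, they take the same samples up to and including index $\min\{t_k,T\}$.

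These samples have $|\xi_j|\le\gamma$ for $j>k$. By (14), none is $\varepsilon$-optimal, so $t_k<T$. They also satisfy $R_{k+1}\le1/2$. Consequently,
$$0=t_0<t_1<\dots<t_{n-1}<T,$$
and for each $\beta\in(\frac12,1)$, the first sample with $R_k>\beta$ has its index in $(t_{k-1},t_k]$.

*Counting.* Where $R_k\le\beta$, the functions $f$ and $f^{k,\beta}$ have the same value and gradient. The run on $f^{k,\beta}$ therefore also takes the first sample $x$ with $R_k(x)>\beta$. By (15), this sample is feasible only if $\beta\in[R_k(x)-\chi,R_k(x))$. On $\mathcal E$, the values of $\beta$ for which the run on $f^{k,\beta}$ is feasible thus have measure at most $\chi(t_k-t_{k-1})$.

Draw $k$ uniformly from $\{1,\dots,n-1\}$ and $\beta$ uniformly from $(\frac12,1)$, independently of everything else. The run on $f^{k,\beta}$ takes an infeasible sample with probability at least
$$0.7\Big(1-\frac{2\chi T}{n-1}\Big).$$
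By hypothesis, this probability is at most $0.1$. Hence
$$T\ge\frac{3(n-1)}{7\chi}=\frac3{35}(n-1)\sqrt{M\gamma}\ge c_0\sqrt M\,P^{1/6}.\qquad∎$$
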